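# Invisible polarizability tensors and the limits of Born imaging with one dipole source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a polarizability tensor field can be recovered from the waves it scatters when it is lit by an electric dipole at a fixed location. We work in the Born approximation, with a frequency independent tensor supported in a bounded convex window away from the source. We construct smooth real tensor fields, with arbitrarily small support, whose scattered field vanishes outside the window for every frequency and every source polarization. When the window is a ball, all smooth fields with this property are generated by one differential operator acting on a free function. We then show that one, two and three independent source polarizations determine at most two, four and five of the six tensor components. Every linear class of tensors of that dimension is determined, provided the source sees the window under a small angle about a generic direction. For small windows the same numbers hold for coherency matrix data, with at most two polarizations per exposure. In generic position, three dipoles at two locations determine all six components in a small window. Double scattering reveals our real examples, but we also give anisotropic shells around the source that are invisible for the full Maxwell equations.

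## 1. Introduction

A weak anisotropic scatterer is described by its polarizability, a field of symmetric $3\times3$ matrices. Bardsley, Cassier and Guevara Vasquez [2] image this field with one dipole source, two source polarizations and an array that records the coherency matrix over a frequency band. Their Kirchhoff images give a $2\times2$ projection of the tensor, that is, four of its six components.

The other two components are lost in [2] because the aperture is small and the near field of the dipole is negligible. One may hope to recover them with a larger array, a wider band or an exact inversion. A third source polarization looks particularly promising. Each polarization yields two functions of receiver position and frequency, so three of them yield six functions of three variables, as many as there are unknowns.

We show that for extended scatterers this hope fails in the Born model of [2]. Suppose the tensor is known to take values in a linear space $V$ of symmetric matrices. The largest dimension of $V$ that allows uniqueness is as follows.

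| Independent source polarizations | Largest $\dim V$ |
|---|---|
| one | 2 |
| two, at one location (as in [2]) | 4 |
| three, at one location | 5 |
| two at one location and one at another | 6 |

Above these dimensions there are scatterers whose Born field is exactly zero outside the imaging window, at all frequencies. No aperture, bandwidth, phase information or algorithm can help. At these dimensions, every $V$ is determined from any array and any band, if the window is small and in generic position. So the four components of [2] are optimal for their experiment, and a third polarization adds exactly one more.

The main step is to show that invisibility is equivalent to two differential equations per source polarization, with no frequency in them. For one or two polarizations this system is underdetermined. For three it is square, but a reflection symmetry leaves only three equations for four of the unknowns. The uniqueness results come from the principal symbols of the same equations.

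### 1.1. Related work

The recovery of projected tensors from Kirchhoff images was analyzed in [3] for collocated sources and receivers, and in [2] for the setup used here. Both analyses are asymptotic and concern well separated point scatterers. An extended scatterer is treated numerically in [2].

The closest description of a null space that we know is by Arens and Sylvester [1]. They test against plane waves, let both the permittivity and the permeability vary, and parametrize the Born non-scattering media by four functions, three of which come from changes of variables. Our examples are nonmagnetic. They do not come from an invariance of the Maxwell equations, since moving the source reveals them. Loran and Mostafazadeh [10] obtain invisibility to plane waves, over ranges of directions and wavenumbers, from Fourier conditions on the medium.

For plane waves the Born data sample the Fourier transform of the tensor, and counting components is a matter of linear algebra. This underlies tensor imaging methods such as [4, 6, 14]. In particular, Shin et al. [14] use slightly tilted illuminations to reach the missing components, an idea that reappears in our Theorem 4. A plane wave has no third polarization, so the case of five components has no counterpart there. Uniqueness and rigidity for anisotropic media probed by finitely many plane waves are studied in [11] for acoustics and in [9] for linearized elasticity. We are not aware of an earlier description of the null space for a dipole source, or of the sharp numbers above.

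Several tools are classical. We use the far field criterion for nonradiating currents [5], a moment argument like Romanov's for ellipsoids with a fixed focus [13], Gromov's counting argument for underdetermined operators [7, §2.3.8], and the parity splitting of tensor harmonics [12]. The passage from coherency data to fields is the separation by delay familiar from optical coherence tomography.

### 1.2. Contents

Section 2 describes the data. The differential equations for invisibility and their symbols are derived in Section 3. In Section 4 we construct the scatterers that are invisible to all polarizations, and in Section 5 we prove the numbers in the table. Multiple scattering is considered in Section 6, and Section 7 lists open questions. Appendix A shows that, in a ball, the construction of Section 4 gives all smooth examples.

## 2. Problem setup

We put the source at the origin and write
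$$r=|y|,\qquad n=y/r,\qquad P=I-nn^T .$$
For a unit vector $\xi$ we let $P_\xi=I-\xi\xi^T$. Dot products are bilinear, and $\mathrm{Sym}$ is the space of complex symmetric $3\times3$ matrices.

The array $\mathcal A$ is a nonempty, bounded, relatively open subset of a plane $\{x_3=-d\}$ with $d\neq0$. The window $\mathcal W$ is a nonempty bounded open convex set whose closure lies in $\{x_3>-d\}\setminus\{0\}$. By convexity, $\overline{\mathcal W}$ also lies strictly on one side of some plane through the source. The band $\mathcal B$ is a nonempty open interval of positive wavenumbers.

The dyadic Green function is
$$G(x,y;k)=(I+k^{-2}\nabla\nabla^T)\frac{e^{\imath k|x-y|}}{4\pi|x-y|}.$$
With $\lambda=\imath k$ and $z=\lambda r$, the incident field of a dipole with polarization $j\in\mathbb C^3$ is
$$G(y,0;k)j=\frac{e^z}{4\pi\lambda^2r^3}\Big[z^2Pj+(1-z)(I-3nn^T)j\Big].\tag{1}$$

A *scatterer* is a $\mathrm{Sym}$ valued distribution $\alpha$ with compact support in $\mathcal W$, independent of $k$. Finite sums of point masses are the scatterers analyzed in [2]. The array response in the Born approximation is
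$$\Pi[\alpha](x;k)=\int G(x,y;k)\,\alpha(y)\,G(y,0;k)\,dy .\tag{2}$$

### 2.1. Data with phases

We call $\alpha$ *invisible to $j$* if $\Pi[\alpha](x;k)j=0$ for all $x\notin\overline{\mathcal W}$ and all $k>0$. It is invisible to a subspace $\mathcal J\subset\mathbb C^3$ if it is invisible to each $j\in\mathcal J$. The next lemma shows that invisibility can be tested on the array. As in [2], $U_\parallel=[e_1,e_2]$.

**Lemma 1.** *Let $C(k)$ be a current supported in a fixed compact subset of $\mathcal W$ and holomorphic in $k\in\mathbb C\setminus\{0\}$. Let $E(x;k)=\int G(x,y;k)C(y;k)\,dy$. If $U_\parallel^*E=0$ on $\mathcal A\times\mathcal B$, then $E(x;k)=0$ for all $x\notin\overline{\mathcal W}$ and all $k\ne0$.*

*Proof.* By analyticity, $E_1$ and $E_2$ vanish on the whole plane for every $k\neq0$. Take $k=\imath\kappa$ with $\kappa>0$. Below the plane each component of $E$ solves $\Delta u=\kappa^2u$ and decays at infinity, so $E_1=E_2=0$ there by the maximum principle. Since $\operatorname{div}E=0$, we get $\partial_3E_3=0$ and hence $E_3=0$. The complement of $\overline{\mathcal W}$ is connected, so analytic continuation in $x$ and $k$ finishes the proof. ∎

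### 2.2. Coherency matrix data

If the source has a constant coherency matrix $J_s\geq0$, the array records
$$\Psi[\alpha]=U_\parallel^*\,(G+\Pi[\alpha])\,J_s\,(G+\Pi[\alpha])^*\,U_\parallel,\qquad G=G(x,0;k).$$
Let $\tau_-(x)$ and $\tau_+(x)$ be the minimum and maximum over $y\in\overline{\mathcal W}$ of the delay $|x-y|+|y|-|x|$. We use the condition
$$\tau_+(x_0)<2\tau_-(x_0)\quad\text{for some }x_0\in\mathcal A.\tag{3}$$
It holds for all sufficiently small windows about a given point $y_0$, because $x_0$ can be chosen so that $y_0$ is not on the segment $[0,x_0]$.

**Proposition 1.** *If $\alpha-\alpha'$ is invisible to the range of $J_s$, then $\Psi[\alpha]=\Psi[\alpha']$ on $\mathcal A\times\mathcal B$. The converse is true if $\operatorname{rank}J_s\le2$ and (3) holds.*

*Proof.* The first claim follows from $\Pi[\alpha-\alpha']J_s=0$. For the converse, fix $x\in\mathcal A$ near $x_0$ and set
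$$g(k)=k^4e^{-\imath k|x|}U_\parallel^*G,\qquad h(k)=k^4e^{-\imath k|x|}U_\parallel^*\Pi[\alpha].$$
Then $g$ is a polynomial, and $h$ is the Fourier transform (with kernel $e^{\imath kt}$) of a distribution supported in $[\tau_-,\tau_+]$. For real $k$,
$$k^8\Psi=gJ_sg^*+hJ_sg^*+gJ_sh^*+hJ_sh^*.$$
This function is analytic, so it is determined by its values on $\mathcal B$. Its four terms are transforms of distributions supported in
$$\{0\},\qquad[\tau_-,\tau_+],\qquad[-\tau_+,-\tau_-],\qquad[\tau_--\tau_+,\tau_+-\tau_-].$$
By (3) the second set is disjoint from the others, so the data determine $hJ_sg^*$. Write $J_s=WW^*$ with $W$ injective. Equality of the data then gives
$$U_\parallel^*\Pi[\alpha-\alpha']\,W\,(U_\parallel^*GW)^*=0$$
for $x$ near $x_0$ and all $k>0$.

As $k\to\infty$ we have $4\pi|x|e^{-\imath k|x|}U_\parallel^*G\to U_\parallel^*P_{x/|x|}$. The kernel of the limit is $\mathbb Cx$, because $x_3\neq0$. The range of $W$ meets the plane of the array in at most a line. Hence $U_\parallel^*GW$ is injective on a nonempty open set of pairs $(x,k)$ with $x$ near $x_0$. On that set $U_\parallel^*\Pi[\alpha-\alpha']W=0$, and Lemma 1 applies with a smaller array and another band. ∎

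Three polarizations can be split between two exposures. Thus, under (3), both kinds of data reduce to the question of which scatterers are invisible.

## 3. Differential equations for invisible scatterers

### 3.1. Eliminating the frequency

Let $\theta=r\partial_r$, and let $\Lambda$ be the Laplacian of the unit sphere acting on the variable $n$. Define the commuting operators
$$A_i=(\theta+i)(\theta+i-1)+\Lambda,\qquad B_i=-2(\theta+i),\qquad i=-1,0,1,$$
and their products
$$\pi_{-1}=B_{-1}B_0B_1,\quad \pi_0=A_{-1}B_0B_1,\quad \pi_1=A_{-1}A_0B_1,\quad \pi_2=A_{-1}A_0A_1.$$

For $\nu\in\{1,2\}$, $b\in\{0,1,2\}$ and a vector field $v$, expand in powers of $\lambda$:
$$r^3\lambda^{1-\nu}\;y\cdot(\operatorname{curl}+\lambda\,n\times)^\nu\big(r^{-3}z^bv\big)=\sum_{m=-1}^{2}z^mF_m^{\nu,b}v.\tag{4}$$
No power above $z^2$ occurs, because $y\cdot(n\times\,\cdot\,)=0$. The $F_m^{\nu,b}$ are differential operators independent of $\lambda$. Put $T_{\nu,b}=\sum_m\pi_mF^{\nu,b}_m$ and
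$$D_\nu^j\alpha=T_{\nu,2}(\alpha Pj)+(T_{\nu,0}-T_{\nu,1})\big(\alpha(I-3nn^T)j\big).\tag{5}$$
These operators have analytic coefficients on $\mathbb R^3\setminus\{0\}$, which are real if $j$ is real. They commute with dilations, since (4) is unchanged when $y$ and $1/\lambda$ are scaled together.

**Theorem 1.** *A scatterer $\alpha$ is invisible to $j$ if and only if $D_1^j\alpha=D_2^j\alpha=0$.*

The proof rests on the following scalar statement.

**Lemma 2.** *Let $f_{-1},\dots,f_2$ be distributions with compact support in $\mathcal W$, and let $f(\cdot\,;k)=r^{-3}e^z\sum_mz^mf_m$. The Fourier transform of $f(\cdot\,;k)$ vanishes on the sphere of radius $k$ for every $k>0$ if and only if $\sum_m\pi_mf_m=0$.*

*Proof.* We use the pairing $\langle u,w\rangle=\int uw\,r^{-3}dy$, for which $\theta$ is antisymmetric and $\Lambda$ is symmetric. Let $Y$ be a spherical harmonic of degree $l$, and let $Z(z)=e^z\,i_l(z)$, where $i_l$ is the modified spherical Bessel function. By the expansion of plane waves in spherical harmonics, the Fourier condition means that
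$$\sum_m\langle f_m,z^mZ(z)Y\rangle=0\quad\text{for all }l,\ Y\text{ and }k>0.\tag{6}$$

Write $Z=\sum_sc_sz^s$. Then $c_s=0$ for $s<l$ and $c_s>0$ for $s\geq l$. Bessel's equation reads $(\theta(\theta+1)-l(l+1))Z=2\theta(zZ)$, so for all integers $s$,
$$\big(s(s+1)-l(l+1)\big)c_s=2s\,c_{s-1}.\tag{7}$$
The left side of (6) is the convergent Laurent series $\sum_s\lambda^sM_s(Y)$, where
$$M_s(Y)=\sum_mc_{s-m}\langle f_m,r^sY\rangle .$$
The transposes of $A_i$ and $B_i$ multiply $r^sY$ by $(s-i)(s-i+1)-l(l+1)$ and by $2(s-i)$. Repeated use of (7) therefore gives
$$c_{s+1}\Big\langle\sum_m\pi_mf_m,\;r^sY\Big\rangle=8s(s^2-1)\,M_s(Y).\tag{8}$$

If (6) holds, then $\sum_m\pi_mf_m$ annihilates $r^sY$ for all $s\ge l$. A compactly supported distribution on $(0,\infty)$ with these moments zero is zero. Hence every spherical harmonic component of $\sum_m\pi_mf_m$ vanishes.

Conversely, if $\sum_m\pi_mf_m=0$, then $M_s(Y)=0$ for $s\notin\{-1,0,1\}$. When $l\geq3$ the remaining three also vanish, since they involve only $c_s$ with $s\le2$. So for fixed $k$, the outgoing solution of $-(\Delta+k^2)u=f$ agrees for large $|x|$ with a sum of outgoing multipoles of degree at most two, centered at the origin. Their coefficients are nonzero multiples of the sums in (6). By analytic continuation the agreement holds outside $\overline{\mathcal W}\cup\{0\}$. But $u$ is smooth at the origin, so all the coefficients are zero. ∎

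*Proof of Theorem 1.* Let $C=\alpha\,G(\cdot,0;k)j$. By Rellich's lemma and analytic continuation, its field vanishes outside $\overline{\mathcal W}$ exactly when the tangential part of $\widehat C(\eta)$ vanishes on $|\eta|=k$; see [5].

The Fourier transform of $y\cdot\operatorname{curl}^\nu C$ is a nonzero constant times $\operatorname{div}_\eta\big((\eta\times)^\nu\widehat C\big)$. The fields $(\eta\times)^\nu\widehat C$ are tangent to spheres. On $|\eta|=k$ we thus obtain, for $\nu=1,2$, nonzero multiples of the surface curl and the surface divergence of the tangential part of $\widehat C$. A tangent field on a sphere is zero exactly when both of these vanish.

By (1) and (4), $y\cdot\operatorname{curl}^\nu C$ has the form in Lemma 2, up to a nonzero factor depending only on $k$. The corresponding sum $\sum_m\pi_mf_m$ is $D^j_\nu\alpha$. ∎

### 3.2. Principal symbols

We form symbols by replacing $\nabla$ with $\zeta\in\mathbb R^3$. For $n\cdot\zeta\neq0$, let
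$$\mu=-\frac{|\zeta|^2}{2\,n\cdot\zeta},\qquad \xi=n+\frac{\zeta}{\mu}=n-\frac{2(n\cdot\zeta)\zeta}{|\zeta|^2}.\tag{9}$$
The unit vector $\xi$ is the direction of a ray reflected by a mirror with normal $\zeta$. If $\zeta$ is not parallel to $n$, then $\xi\ne\pm n$. When all polarizations are available we also use the operator
$$D^\natural\alpha=\sum_{i=1}^3n_i\,D_2^{e_i}\alpha .$$

**Lemma 3.** *The operators $D^j_\nu$ have order at most seven, and $D^\natural$ has order at most six. Suppose $\zeta$ is neither orthogonal nor parallel to $n$. Then the symbols of these orders have the following properties.*

*(a) The symbols of $D_1^j$ and $D_2^j$ both annihilate $S\in\mathrm{Sym}$ if and only if $P_\xi SPj=0$.*

*(b) We have $P_\xi SP=0$ if and only if $S=s_1nn^T+s_2\xi\xi^T$. The symbol of $D^\natural$ annihilates this matrix if and only if $2s_1+s_2=0$.*

*Proof.* A term in (4) that uses $p$ factors $\lambda\,n\times$ has order at most $\nu-p$ and contributes to $m=1-\nu+p+b$. So $F_m^{\nu,b}$ has order at most $1+b-m$. The operator $\pi_m$ has order $m+4$ and symbol $(-2r\,n\cdot\zeta)^3(r\mu)^{m+1}$. Thus $T_{\nu,b}$ has order at most $5+b$. Its symbol is found by putting $\nabla=\zeta$ and $\lambda=\mu$ in (4) and multiplying by $(-2r\,n\cdot\zeta)^3r\mu$. This gives
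$$v\mapsto(-2r\,n\cdot\zeta)^3(r\mu)^{b+2}\;n\cdot(\xi\times)^\nu v.\tag{10}$$
For $\nu=1,2$ these are nonzero multiples of $(n\times\xi)\cdot v$ and $(P_\xi n)\cdot v$. The two vectors form a basis of $\xi^\perp$, which proves (a).

Expand $S$ in tensor products of the basis $n,\xi,n\times\xi$. The condition $P_\xi SP=0$ says that all coefficients vanish except those of $nn^T$ and $\xi\xi^T$. This is the first claim in (b).

Write the symbol of $T_{2,2}$ as $v\mapsto t\cdot v$. By (10), $t\cdot\xi=0$ identically in $\zeta$, and $t\cdot n\neq0$. The value of $D^\natural\alpha$ at a point $y_0$ is that of $D_2^j\alpha$ with the constant vector $j=n(y_0)$. At $y_0$ we have
$$Pj=0,\qquad \partial_q(Pj)_p=-P_{pq}/r,\qquad (I-3nn^T)j=-2n.$$
By the Leibniz rule, the terms of order seven drop out and the symbol of order six is
$$S\mapsto-\frac1r\sum_{p,q}P_{pq}\,(\partial_{\zeta_q}t)\cdot Se_p+\frac{2}{r\mu}\,t\cdot Sn .\tag{11}$$

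By homogeneity we may evaluate at $\zeta=\xi-n$, where $\mu=1$. Let $\sigma=n\cdot\xi$ and $w=P\xi=\xi-\sigma n$. Differentiating (9) gives
$$(w\cdot\nabla_\zeta)\xi=w-(1+\sigma)(\xi-n)=n-\sigma\xi .$$
Since $t\cdot\xi\equiv0$, it follows that $-\big((w\cdot\nabla_\zeta)t\big)\cdot\xi=t\cdot n$. For $S=s_1nn^T+s_2\xi\xi^T$, the first term of (11) is therefore $s_2\,t\cdot n/r$. The second is $2s_1\,t\cdot n/r$. ∎

Two transverse polarizations thus miss $nn^T$ and $\xi\xi^T$. When $\xi=-e_3$, these are the two matrices removed by the projection in [2]. A third polarization still misses $nn^T-2\xi\xi^T$. We show next that no lower order term restores this last component.

## 4. Scatterers that are invisible to every polarization

**Theorem 2.** *There is a linear differential operator $\mathcal L$ on $\mathbb R^3\setminus\{0\}$, from scalar functions to symmetric tensor fields, whose coefficients are real, analytic and independent of $k$, with the following properties.*

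*(a) For every nonzero $g\in C_c^\infty(\mathcal W)$, the scatterer $\mathcal Lg$ is nonzero and invisible to $\mathbb C^3$.*

*(b) If $\mathcal W$ is a ball, every smooth scatterer invisible to $\mathbb C^3$ equals $\mathcal Lg$ for exactly one $g\in C_c^\infty(\mathcal W)$.*

Let $\nabla_S$, $\operatorname{div}_S$ and $\operatorname{Hess}_S$ be the gradient, divergence and Hessian of the unit sphere, applied for each fixed $r$. We build $\mathcal L$ from the four operators
$$H_1g=g\,nn^T,\qquad H_2g=gP,$$
$$H_3g=n(\nabla_Sg)^T+(\nabla_Sg)n^T,\qquad H_4g=\operatorname{Hess}_Sg-\tfrac12(\Lambda g)P .$$

**Lemma 4.**

*(a) A scalar differential operator on $\mathbb R^3\setminus\{0\}$ that commutes with rotations and dilations is a polynomial in $\theta$ and $\Lambda$.*

*(b) A nonzero polynomial $p(\theta,\Lambda)$ is injective on $C_c^\infty(\mathcal W)$.*

*(c) If $g_1,\dots,g_4\in C_c^\infty(\mathcal W)$ and $\sum_iH_ig_i=0$, then every $g_i$ is zero.*

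*Proof.* (a) The principal symbol at $e_3$ is invariant under rotations about $e_3$. It is therefore a polynomial in $\zeta_3$ and $\zeta_1^2+\zeta_2^2$, which are the symbols of $\theta$ and $\Lambda$ there. Subtracting this polynomial in $\theta,\Lambda$ lowers the order at $e_3$, and hence everywhere. We conclude by induction.

(b) For all but finitely many $l$, the ordinary differential operator $p(\theta,-l(l+1))$ is nonzero, and so it is injective on $C_c^\infty(0,\infty)$. If $p(\theta,\Lambda)g=0$, then $g$ is a finite sum of spherical harmonics on each sphere. It also vanishes on a hemisphere, so $g=0$.

(c) The four terms are the radial, tangential trace, mixed and trace free tangential parts of the sum, so each is zero. This gives $g_1=g_2=0$ and $\Lambda g_3=0$. The identity
$$\operatorname{div}_SH_4g=\tfrac12\nabla_S(\Lambda+2)g\tag{12}$$
gives $\Lambda(\Lambda+2)g_4=0$. Now apply (b). ∎

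*Proof of Theorem 2(a).* Define vector fields $X_\nu\alpha$ by $j\cdot X_\nu\alpha=D^j_\nu\alpha$. By Theorem 1 we must solve $X_1\alpha=X_2\alpha=0$. A vector field $X$ is zero exactly when the three scalars
$$N_1X=n\cdot X,\qquad N_2X=\operatorname{div}_S(PX),\qquad N_3X=\operatorname{div}_S(n\times X)$$
are zero. Each operator $N_pX_\nu H_i$ maps scalars to scalars and commutes with rotations and dilations. By Lemma 4(a) it is a real polynomial in $\theta$ and $\Lambda$.

Let $R$ be the substitution $y\mapsto-y$, applied to each Cartesian component. It commutes with $\theta$ and $\Lambda$, and it anticommutes with multiplication by $n$ and with $\nabla$. Counting signs shows that $R$ commutes with $H_i$, $X_1$ and $N_3$, and anticommutes with $X_2$, $N_1$ and $N_2$. Hence the operators
$$N_1X_1H_i,\qquad N_2X_1H_i,\qquad N_3X_2H_i$$
anticommute with $R$. As polynomials in $\theta$ and $\Lambda$, they also commute with $R$. So they are zero.

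For $\alpha=\sum_iH_ig_i$ only three of the six equations remain. They are given by the $3\times4$ matrix over $\mathbb R[\theta,\Lambda]$ whose $i$-th column is
$$\big(N_3X_1H_i,\ N_1X_2H_i,\ N_2X_2H_i\big)^T .$$
This matrix has a nonzero null vector over the field of rational functions. After clearing denominators and common factors, we obtain a null vector $(p_1,\dots,p_4)$ of real polynomials with no common factor. Set
$$\mathcal Lg=\sum_{i=1}^4H_i\,p_i(\theta,\Lambda)\,g .\tag{13}$$
Then $X_1\mathcal L=X_2\mathcal L=0$, and $\mathcal L$ is injective on $C_c^\infty(\mathcal W)$ by Lemma 4(b) and (c). ∎

Part (b) is proved in Appendix A.

**Remark 1.** For any scatterer $\alpha_0$, the media $\alpha_0$ and $\alpha_0+\mathcal Lg$ give the same Born field at the array for each realization of a random source. Their empirical autocorrelations therefore agree for every acquisition time. If $g$ is real, the two media also have the same absorption $\operatorname{Im}\alpha_0$.

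**Remark 2.** The extended scatterer in [2] is simulated by a lattice of dipoles. Placing the tensor $h^3\mathcal Lg(y)$ at each $y\in h\mathbb Z^3$ gives finite families of point scatterers that converge weakly to $\mathcal Lg\ne0$. By Poisson summation their response is $\mathcal O(h^N)$ for every $N$, uniformly on the array and on compact sets of positive wavenumbers.

## 5. The number of recoverable components

Let $\mathcal J$ be the span of the source polarizations, let $\rho=\dim\mathcal J\geq1$, and put
$$d_1=2,\qquad d_2=4,\qquad d_3=5 .$$

**Theorem 3.** *Let $V$ be a complex linear subspace of $\mathrm{Sym}$.*

*(a) If $\dim V>d_\rho$, every ball in $\mathcal W$ contains the support of a nonzero smooth $V$ valued scatterer that is invisible to $\mathcal J$.*

*(b) If $\dim V\le d_\rho$, there is a closed set $\mathcal Z$ of measure zero in the unit sphere, empty when $\rho=3$, with the following property. Each unit vector $n_0\notin\mathcal Z$ has a neighborhood $\mathcal N$ such that, if $n(y)\in\mathcal N$ for all $y\in\mathcal W$, the only $V$ valued scatterer invisible to $\mathcal J$ is zero.*

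In case (b), Lemma 1 shows that data with phases on any array and band determine a $V$ valued scatterer. If (3) holds, so do coherency matrices from exposures of rank at most two whose ranges span $\mathcal J$.

### 5.1. Nonuniqueness

The following lemma is Gromov's counting argument [7].

**Lemma 5.** *A system $Du=0$ of $p$ linear differential equations with smooth coefficients in $q>p$ unknowns has a nonzero smooth solution with compact support in any given ball of $\mathbb R^3$ on which it is defined.*

*Proof.* Let $D$ have order $m$. We look for a row operator $M=\sum_{|\beta|\le N}M_\beta(y)\partial^\beta$ with $MD^t=0$, where $D^t$ is the formal transpose. No derivative falls on $M_\beta$, so this is a pointwise linear system. It has $p\binom{N+m+3}{3}$ equations and $q\binom{N+3}{3}$ unknowns, and for large $N$ the unknowns are more numerous. Near a point of the ball where its rank is maximal, it has a smooth nowhere vanishing solution. There $DM^t=0$ and $M^t\neq0$. Take $u=M^tg$ for a suitable test function $g$. ∎

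*Proof of Theorem 3(a).* For $\rho\le2$, Theorem 1 gives $2\rho=d_\rho$ equations for the $\dim V$ coordinates of $\alpha$, and Lemma 5 applies. For $\rho=3$ we have $V=\mathrm{Sym}$, and we use Theorem 2(a). ∎

### 5.2. Uniqueness

We use Holmgren's theorem in the following form. Let a vector valued distribution solve finitely many scalar linear equations with analytic coefficients. Suppose that it vanishes on $\{\phi>\phi(y_*)\}$ near $y_*$, where $\phi$ is real analytic and $\nabla\phi(y_*)\ne0$. If the principal symbols of the equations have no common nonzero null vector at $(y_*,\nabla\phi(y_*))$, then the distribution vanishes near $y_*$.

This reduces to the usual theorem for noncharacteristic square systems (see [8, §8.6] and [15, §21]). One selects as many equations as there are unknowns, and equalizes their orders by differentiating in the direction $\nabla\phi(y_*)$.

For unit vectors $\xi\neq\pm n$, define
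$$\mathcal K(n,\xi)=\begin{cases}\{S\in\mathrm{Sym}:\ P_\xi SPj=0\text{ for all }j\in\mathcal J\},&\rho\le2,\\[2pt] \mathbb C\,(nn^T-2\xi\xi^T),&\rho=3.\end{cases}$$

**Proposition 2.** *Suppose there is a unit vector $\xi$ such that $\xi\ne\pm n(y)$ and $V\cap\mathcal K(n(y),\xi)=\{0\}$ for all $y\in\mathcal W$. Then every $V$ valued scatterer invisible to $\mathcal J$ is zero.*

*Proof.* Suppose $\alpha\neq0$ is such a scatterer, and let $y_*$ maximize $\phi(y)=\xi\cdot y-r$ on its support. For $\zeta=\nabla\phi=\xi-n$, the reflected direction (9) is the given vector $\xi$. By Theorem 1, $\alpha$ solves $D^j_\nu\alpha=0$ for $j\in\mathcal J$, and also $D^\natural\alpha=0$ if $\rho=3$. By Lemma 3, the common null space of the symbols in $V$ is $V\cap\mathcal K(n(y_*),\xi)=\{0\}$. Holmgren's theorem shows that $\alpha$ vanishes near $y_*$, a contradiction. ∎

*Proof of Theorem 3(b).* We may enlarge $V$ so that $\dim V=d_\rho$. The hypothesis of Proposition 2 is open in $n$. So for each $n_0\notin\mathcal Z$ it suffices to find one $\xi\neq\pm n_0$ with $V\cap\mathcal K(n_0,\xi)=\{0\}$. We identify a linear functional $q$ on $\mathrm{Sym}$ with the quadratic form $q(v)=q(vv^T)$.

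**Three polarizations.** Here $V=\ker q$ with $q\neq0$, and we need $q(n_0)\neq2q(\xi)$. If this failed for all $\xi\ne\pm n_0$, then letting $\xi\to n_0$ would give $q(n_0)=0$, and then $q=0$.

**Two polarizations.** Here $V=\ker q_1\cap\ker q_2$ with $q_1,q_2$ independent. Let
$$\mathcal Z=\{n:\ n\in\mathcal J\ \text{ or }\ nn^T\in V\},$$
a closed set of measure zero. For $n_0\notin\mathcal Z$ we have $P_{n_0}\mathcal J=n_0^\perp$, so $\mathcal K(n_0,\xi)$ is spanned by $n_0n_0^T$ and $\xi\xi^T$. We need
$$q_1(n_0)q_2(\xi)-q_2(n_0)q_1(\xi)\ne0 .$$
Since $n_0n_0^T\notin V$, this is a nonzero quadratic form in $\xi$. Almost every $\xi$ will do.

**One polarization.** Let $\mathcal J=\mathbb Cj$ and let $S_1,S_2$ be a basis of $V$. We need $\xi\cdot(S_1P_{n_0}j\times S_2P_{n_0}j)\neq0$. So we let $\mathcal Z$ be the zero set of the polynomial map $n\mapsto S_1Pj\times S_2Pj$. It has measure zero unless it is the whole sphere.

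In the latter case the polynomial also vanishes for complex $n$ with $n\cdot n=1$. For generic $e\in\mathbb C^3$, put $s=(e\cdot j)/(e\cdot e)\neq0$ and take $n$ proportional to $j-se$. Then $Pj=se$, so $S_1e\times S_2e=0$ for generic $e$, and hence for all $e$.

Fix $e$ with $e\cdot S_1e\ne0$. After subtracting a multiple of $S_1$ from $S_2$, we have $S_2e=0$. Polarizing the identity gives $S_1e\times S_2v=0$, so $S_2v$ is a multiple of $S_1e$ for every $v$. Since $e\cdot S_2v=0$, that multiple is zero. Thus $S_2=0$, a contradiction. ∎

**Remark 3.** Without prior information on the tensor, not even one of its entries is determined from a single source location. Indeed, let $q\ne0$ be a linear functional on $\mathrm{Sym}$. If $g\neq0$ has sufficiently small support, Theorem 3(b) with $\rho=3$ and $V=\ker q$ shows that $q(\mathcal Lg)\not\equiv0$. This applies to the entries of the projected tensor of [2]. It does not conflict with the estimates there, which are for separated point scatterers.

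### 5.3. A second source location

We now keep two polarizations at the origin and add a dipole with polarization $j'$ at a point $x_s'$ off the plane of the array.

**Theorem 4.** *Let $\dim\mathcal J=2$, and let $y_0\neq0,x_s'$ lie above the plane of the array. Let $n$ and $n'$ be the directions from the two sources to $y_0$. Assume that $n\notin\mathcal J$ and $n\cdot P_{n'}j'\ne0$. If $\mathcal W$ lies in a sufficiently small neighborhood of $y_0$, the only scatterer invisible to all three dipoles is zero. This conclusion fails for any two dipoles outside $\overline{\mathcal W}$, and for any number of dipoles at one such location.*

*Proof.* Put $e=P_{n'}j'$. The assumption $n\cdot e\neq0$ implies that $n$ and $n'$ are not parallel. Let $\xi$ and $\xi'$ be their reflections (9) for a common $\zeta$. Then
$$\det(n,\xi,\xi')=\frac{2\,n\cdot\zeta}{|\zeta|^2}\det(\zeta,n,n').$$
For generic $\zeta$, this determinant and $\xi\cdot e$ are nonzero, and Lemma 3 applies to both sources. Fix such a $\zeta$.

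A common null vector of the symbols at $(y_0,\zeta)$ has the form $s_1nn^T+s_2\xi\xi^T$, and it satisfies
$$s_1(n\cdot e)\,n+s_2(\xi\cdot e)\,\xi\in\mathbb C\xi'.$$
Hence $s_1=s_2=0$. The symbols remain jointly injective near $y_0$, and we argue as in Proposition 2 with $\phi(y)=\zeta\cdot y$.

Two dipoles give four equations in six unknowns, so Lemma 5 applies to them. Dipoles at one location are covered by Theorem 2(a). ∎

## 6. Multiple scattering

The results so far concern the model (2). The real examples of Theorem 2 do not remain invisible beyond it, although they still limit stability. Let $E_t$ be the outgoing solution of
$$\operatorname{curl}\operatorname{curl}E-k^2E-t\alpha E=j\delta_0$$
given by the Born series for small $t$.

**Proposition 3.** *Let $\alpha=\mathcal Lg$ with $g\in C_c^\infty(\mathcal W)$ real and nonzero. Then $E_t-E_{-t}=\mathcal O(t^3)$ on $\mathcal A$, uniformly for $|j|\le1$ and for $k$ in compact subsets of $(0,\infty)$. For some $j$, the coefficient of $t^2$ in $U_\parallel^*E_t$ is not identically zero on $\mathcal A\times\mathcal B$.*

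*Proof.* Convolution with $G$ is bounded on $L^2(\mathcal W)$, locally uniformly in $k$, so the series converges for small $t$. Its linear term vanishes on the array and its even terms cancel in $E_t-E_{-t}$. This proves the first claim.

The quadratic term is $G*(\alpha\,(G*C))$, with $C=\alpha G(\cdot,0;k)j$. If its tangential part vanishes on $\mathcal A\times\mathcal B$, then by Lemma 1 the whole term vanishes at $x=0$ for $k=\imath\kappa$, $\kappa>0$. Taking the dot product with $j$ gives
$$\int C\cdot(G*C)\,dy=0.$$
For this $k$, convolution with $G$ has the positive definite multiplier $(I+\kappa^{-2}\eta\eta^T)/(|\eta|^2+\kappa^2)$. If $j$ is real, so is $C$, and hence $C=0$. By (1) the matrix $G(y,0;\imath\kappa)$ is invertible. So $C$ cannot vanish for all real $j$. ∎

Thus, even along the line $t\mapsto t\alpha$, the exact data on a compact band admit no Hölder stability estimate with exponent greater than $1/3$.

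Exact invisibility is possible if the medium surrounds the source and we take the relative permittivity $\varepsilon$, instead of $\alpha=k^2(\varepsilon-I)$, to be independent of frequency. The construction is a Liouville transformation.

**Proposition 4.** *Let $\tau(r)-r$ be nonzero, smooth, supported in a fixed interval $[r_1,r_2]\subset(0,\infty)$, and sufficiently small in $C^3$. Put $a=\sqrt{\tau'}$ and define*
$$\varepsilon=\varepsilon_r\,nn^T+\varepsilon_tP,\qquad \varepsilon_t=a^4,\qquad \frac{2}{r^2\varepsilon_r}=\frac2{\tau^2}+\frac1a\Big(\frac{a'}{a^4}\Big)'.$$
*Then $\varepsilon\not\equiv I$ is smooth, real and positive definite. For every $j$ and every $k>0$, the equation $\operatorname{curl}\operatorname{curl}E-k^2\varepsilon E=j\delta_0$ has an outgoing solution equal to $G(\cdot,0;k)j$ outside the shell $r_1\le r\le r_2$.*

*Proof.* Positivity follows from the smallness assumption. Also $\varepsilon_t\not\equiv1$, because $\tau\not\equiv r$. Consider
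$$k^2E=-\frac{u'}{r\varepsilon_t}Pj-\frac{2u}{r^2\varepsilon_r}nn^Tj .$$
A direct calculation gives $k^2\varepsilon E=\operatorname{curl}(r^{-1}u\,n\times j)$. It also gives $\operatorname{curl}E=r^{-1}u\,n\times j$ whenever
$$(u'/\varepsilon_t)'+k^2u=\frac{2u}{r^2\varepsilon_r}.\tag{14}$$
The dipole field (1) has this form, with $\varepsilon=I$ and a profile $U(r)$ that solves $U''+k^2U=2U/r^2$. For $u=a\,U(\tau)$ we find
$$(u'/a^4)'=(a'/a^4)'\,U(\tau)+a\,U''(\tau),$$
so $u$ solves (14). Outside the shell, $u=U$. ∎

## 7. Summary and future work

In the Born approximation, invisibility to a dipole at all frequencies is equivalent to two differential equations on the polarizability. It follows that the experiment of [2] cannot determine any five dimensional linear class of tensor fields, and that no experiment with electric dipoles at one location determines all six components. These bounds are attained for small windows in generic position, also with coherency matrix data.

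Our uniqueness proofs use analytic continuation and give no stability estimate. It would be useful to know how stably the fifth component can be recovered, since it enters through a symbol of lower order. We have not decided whether the small angle assumption in Theorem 3(b) can be removed for a given class $V$, beyond the criterion of Proposition 2. We also do not know whether a smooth nonmagnetic medium that does not surround the source can be invisible to all three polarizations, at all frequencies, for the full Maxwell equations.

## Appendix A. Proof of Theorem 2(b)

Uniqueness of $g$ follows from part (a). Let $\alpha$ be smooth and invisible to $\mathbb C^3$, and let $\mathcal W'\subset\mathcal W$ be a closed ball containing its support. On each sphere centered at the origin, the complement of $\mathcal W'$ is connected.

**The trace determines the scatterer.** The matrix $nn^T-2\xi\xi^T$ has trace $-1$. Choose $\xi$ in a plane through the origin that misses $\overline{\mathcal W}$. Proposition 2 then shows that a trace free scatterer invisible to $\mathbb C^3$ is zero.

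By Lemma 4(a), $\operatorname{tr}\mathcal L$ is a polynomial $q(\theta,\Lambda)$. It is nonzero by the last observation and Theorem 2(a). Let $\theta$ act on tensor fields entrywise, and let $\Lambda$ act as the sum of the squares of the three infinitesimal rotations of tensor fields. The operators $X_\nu$, $H_i$ and $\operatorname{tr}$ are equivariant under rotations and dilations. Hence $q\alpha$ is invisible to $\mathbb C^3$ and has the same trace as $\mathcal L(\operatorname{tr}\alpha)$. Therefore
$$q(\theta,\Lambda)\,\alpha=\mathcal L(\operatorname{tr}\alpha).\tag{15}$$

**Potentials with compact support.** Let $\alpha^\circ$ be the trace free tangential part of $\alpha$. The scalars
$$\operatorname{div}_S(n\times\alpha n),\qquad \operatorname{div}_S(n\times\operatorname{div}_S\alpha^\circ)$$
vanish for fields in the range of each $H_i$, by (12) and because surface gradients are curl free. By (15) and Lemma 4(b), they vanish for $\alpha$ as well.

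On the sphere, a curl free vector field is a gradient, and a trace free symmetric tensor with curl free divergence is a trace free Hessian. These are the standard decompositions into vector and tensor harmonics [12]. Thus $\alpha=\sum_iH_ig_i$ with smooth $g_i$.

The functions $g_1$ and $g_2$ are supported in $\mathcal W'$. On the part of each sphere outside $\mathcal W'$, the function $g_3$ is constant and $g_4$ is an affine function of $n$. These depend smoothly on $r$, and subtracting them does not change $H_3g_3$ or $H_4g_4$. So we may assume that all four $g_i$ are supported in $\mathcal W'$.

**Division.** By (13), (15) and Lemma 4(c), we have $qg_i=p_i\operatorname{tr}\alpha$. Lemma 4(b) then gives
$$p_ig_m=p_mg_i\quad\text{for all }i,m.$$
The $p_i$ have no common factor. By Gauss's lemma and Bézout's identity, there are nonzero polynomials in one variable of the form
$$a(\theta)=\sum_ia_ip_i,\qquad b(\Lambda)=\sum_ib_ip_i,\qquad a_i,b_i\in\mathbb R[\theta,\Lambda].$$

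Let $g$ solve the ordinary differential equation $a(\theta)g=\sum_ia_ig_i$ along each ray, with $g=0$ near the origin. Then $g$ is smooth and
$$a(\theta)\,p_mg=\sum_ia_ip_mg_i=a(\theta)g_m .$$
Uniqueness for the ordinary differential equation gives $p_mg=g_m$. Hence $\alpha=\mathcal Lg$.

Finally, $b(\Lambda)g=\sum_ib_ig_i$ vanishes outside $\mathcal W'$. On each sphere, $g$ is therefore analytic on the connected complement of $\mathcal W'$. It vanishes on the open set of rays that miss $\mathcal W'$, so it vanishes on that whole complement. Thus $g\in C_c^\infty(\mathcal W)$. ∎
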